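# Une seule récurrence suffit pour le placement de chaînes de fonctions de services ordonnées

Claude

*Autonomous unpublished manuscript*

*(One recurrence is enough for placing ordered service function chains)*

Des flots suivent des chemins élémentaires fixés, et chacun doit rencontrer une suite de fonctions réseau dans un ordre imposé. On cherche à installer ces fonctions au moindre coût, sans contrainte de capacité. Tomassilli, Giroire, Huin et Pérennes ont ramené ce problème à Set Cover et en ont tiré deux algorithmes d'approximation à facteur logarithmique. Nous redémontrons leur théorème, avec les mêmes garanties, à partir d'une récurrence à deux termes analogue à celle du triangle de Pascal. Elle établit la réduction et fournit du même coup le calcul dont les algorithmes ont besoin, sans graphe auxiliaire ni classification des coupes. En complément, un arrondi aléatoire atteint en espérance le facteur $O(\log n+s)$ pour $n$ demandes et des chaînes d'au plus $s$ fonctions, quelle que soit la longueur des chemins.

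**Mots-clefs :** Chaînes de fonctions de service, Algorithmes d'approximation, Set Cover, Programmation dynamique

## 1 Introduction

In a virtualized network, functions such as filtering and compression are programs that an operator can install on the nodes of its choice. A service is a list of such functions, called a Service Function Chain (SFC), and the traffic must meet them in the listed order. Because of this order, the usefulness of one installation depends on where the others are.

**The Problem.** Every demand has a fixed simple path and a chain. Installing a function on a node has a nonnegative cost, and any number of demands may then use it. We look for the cheapest set of installations that serves all the demands.

**Contributions.** We give a short proof of the theorem of Tomassilli, Giroire, Huin and Pérennes [1, 2]: the problem reduces to Hitting Set, and both a greedy algorithm and an LP rounding achieve a logarithmic factor. The only argument specific to chains is a two-case induction on the recurrence
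$$N(i,j)=N(i,j-1)+\mathbb 1[\text{function } j\text{ is not installed on node } i]\cdot N(i-1,j).$$
The approximation factor is unchanged, and the bound on the running time of the greedy algorithm drops by a factor equal to the maximum path length. Separately, we obtain an expected factor $O(\log n+s)$ for $n$ demands with chains of length at most $s$. We have not found this last bound in the literature.

**State of the art.** Cohen et al. [3] give approximation algorithms for unordered functions, and Sang et al. [4] for a single function. For ordered chains, the only proof of the theorem that we know is that of [1, 2]. It has four steps:

1. Encode each demand by a layered network, and feasibility by its vertex cuts.
2. Show that only cuts of a special shape, the *proper cuts*, matter.
3. Design a dynamic program that counts the proper cuts not yet hit.
4. For the rounding, write a flow formulation on the layered networks.

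The proper cuts, and the idea of counting them instead of listing them, belong to [1, 2]. Our point is that the count, computed one entry at a time, also proves the reduction. This removes the networks, the analysis of their cuts and the flows, and it reduces step 3 to one addition per entry.

The other ingredients are classical, and we prove what we use of them. The greedy analysis is that of Set Cover [5]. Independent rounding goes back to Raghavan and Thompson [6], and the view of greedy as derandomized sampling from a fractional solution to Young [7]. Proposition 1 can be seen as a monotone relative of the Hex theorem [8], which we do not use.

**Content.** Section 2 sets the notation. Section 3 proves the reduction, the two guarantees and the additional bound. Section 4 works out an example.

## 2 Problem Formulation

We use the SFC-PLACEMENT problem of [1].

**Input:** A digraph $G=(V,E)$, a set $\mathcal F$ of functions, and a rational cost $c(a)\ge0$ for each *location* $a\in V\times\mathcal F$. We are also given a nonempty collection $\mathcal D$ of demands. A demand $d$ has a path of $l(d)\geq1$ distinct nodes $u_1,\dots,u_{l(d)}$ and a chain of $s(d)\geq1$ functions $r_1,\dots,r_{s(d)}$, which may repeat.

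**Output:** A *feasible placement*, that is, a set $\Pi$ of locations that satisfies every demand. The demand $d$ is *satisfied* if there are indices $i_1\le\dots\le i_{s(d)}$ with $(u_{i_j},r_j)\in\Pi$ for all $j$.

**Objective:** minimize $\sum_{a\in\Pi}c(a)$. The minimum is denoted by OPT.

Let $l_{\max}$ and $s_{\max}$ be such that $l(d)<l_{\max}$ and $s(d)\le s_{\max}$ for all $d$, as in [1, Proposition 2]. Put
$$M=\sum_{d\in\mathcal D}\binom{l(d)+s(d)-1}{s(d)-1}\le|\mathcal D|\,l_{\max}^{\,s_{\max}-1},$$
where the inequality follows from $\binom{l+s-1}{s-1}=\prod_{k=1}^{s-1}(1+l/k)$. Let $\mathcal H(m)=1+\frac12+\dots+\frac1m$, with $\mathcal H(0)=0$. Then
$$\mathcal H(M)\le1+\ln|\mathcal D|+(s_{\max}-1)\ln l_{\max}.$$

## 3 Approximation Algorithms for SFC-PLACEMENT

**Theorem 1** (Tomassilli, Giroire, Huin and Pérennes [1, 2], with an improved running time in (ii)).

*(i) There is a family of $M$ sets of locations, counted with multiplicity, such that a placement is feasible if and only if it hits all of them.*

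*(ii) A deterministic greedy algorithm finds a feasible placement of cost at most $\mathcal H(M)\,\mathrm{OPT}$, using $O(l_{\max}s_{\max}|V|^2|\mathcal F|^2|\mathcal D|)$ arithmetic operations.*

*(iii) A polynomial-time LP rounding algorithm finds a feasible placement of expected cost at most $\mathcal H(M)\,\mathrm{OPT}$.*

*(iv) For every fixed $0<\varepsilon<1$, approximating OPT within $(1-\varepsilon)\ln|\mathcal D|$ is NP-hard, even for chains of length one, where $M=|\mathcal D|$.*

Fix a placement $\Pi$ and a demand with path $u_1,\dots,u_l$ and chain $r_1,\dots,r_s$. Write $a_{ij}=(u_i,r_j)$.

**Definition 1.** An *$(i,j)$-staircase* is a sequence of integers $1\le g_1\le\dots\le g_i\le j$. Its locations are $a_{1,g_1},\dots,a_{i,g_i}$, and it is *unhit* if none of them is in $\Pi$. We denote by $N(i,j)$ the number of unhit $(i,j)$-staircases.

There are $\binom{l+s-1}{s-1}$ staircases of type $(l,s)$. Their sets of locations are the *proper cuts* of [1], and we keep that name, counting one cut for each demand and each such staircase.

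An $(i,j)$-staircase has either $g_i<j$ or $g_i=j$. Hence, for $i,j\ge1$,
$$N(i,j)=N(i,j-1)+\mathbb 1[a_{ij}\notin\Pi]\,N(i-1,j),\qquad N(0,j)=1,\quad N(i,0)=0. \tag{1}$$

Say that $(i,j)$ is *served* if $\Pi$ satisfies the shortened demand with path $u_1,\dots,u_i$ and chain $r_1,\dots,r_j$. For $i,j\geq1$, the pair $(i,0)$ is always served and $(0,j)$ never is.

**Proposition 1.** *A pair $(i,j)\neq(0,0)$ is served if and only if $N(i,j)=0$.*

*Proof.* We use induction on $i+j$. The claim is clear if $i=0$ or $j=0$, so let $i,j\ge1$.

- Suppose $a_{ij}\in\Pi$. Then $r_j$ can run at $u_i$, wherever the earlier functions run. So $(i,j)$ is served if and only if $(i,j-1)$ is. In this case (1) reads $N(i,j)=N(i,j-1)$.
- Suppose $a_{ij}\notin\Pi$. Then $r_j$, and with it every earlier function, must run before $u_i$. So $(i,j)$ is served if and only if $(i-1,j)$ is, and when this happens $(i,j-1)$ is served too. In this case (1) reads $N(i,j)=N(i,j-1)+N(i-1,j)$, which vanishes if and only if both terms do.

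In both cases the induction hypothesis gives the claim. ∎

Taking $(i,j)=(l,s)$, a demand is satisfied if and only if all its proper cuts are hit. This proves (i).

Part (iv) is the usual reduction. Given $n$ nonempty subsets of a set $V$, take the complete digraph on $V$, a single function and unit costs. Make each subset, in any order, the path of a demand whose chain is that function. The feasible placements are then the hitting sets. By Dinur and Steurer [9], it is NP-hard to approximate Set Cover with $n$ elements, or equivalently Hitting Set with $n$ sets, within $(1-\varepsilon)\ln n$.

### 3.1 A Greedy Algorithm

Let $m=m(\Pi)$ be the total number of unhit proper cuts. By (1), it can be computed in $O(l_{\max}s_{\max}|\mathcal D|)$ operations. For a location $a$, let $\Delta(a)=m(\Pi)-m(\Pi\cup\{a\})$ be the number of unhit proper cuts that contain $a$. Let $U=\{a:\Delta(a)>0\}$.

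Call a vector $x\ge0$, indexed by the locations, a *fractional hitting set* if $\sum_{a\in C}x(a)\ge1$ for every proper cut $C$. For such a vector, double counting gives
$$\sum_{a\in U}x(a)\Delta(a)=\sum_{C\text{ unhit}}\ \sum_{a\in C}x(a)\ \ge\ m. \tag{2}$$

**Algorithm.** Start from $\Pi=\emptyset$. While $m>0$, add to $\Pi$ a location of $U$ that minimizes $c(a)/\Delta(a)$.

*Proof of (ii).* Let $x$ be the indicator vector of an optimal placement. It is a fractional hitting set by (i), so (2) shows that $U\ne\emptyset$ while $m>0$. Let $\rho$ be the minimum ratio at the current step. Then
$$\mathrm{OPT}\ge\sum_{a\in U}x(a)c(a)\ge\rho\sum_{a\in U}x(a)\Delta(a)\ge\rho m.$$
The chosen location $a$ therefore costs
$$\rho\,\Delta(a)\le\mathrm{OPT}\,\frac{\Delta(a)}{m}\le\mathrm{OPT}\,\big(\mathcal H(m)-\mathcal H(m-\Delta(a))\big).$$
As $m$ decreases from $M$ to $0$, these bounds telescope to $\mathcal H(M)\,\mathrm{OPT}$. The final placement is feasible by (i).

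There are at most $|V||\mathcal F|$ steps, each with $O(|V||\mathcal F|)$ evaluations of $m$. All counts are at most $M$, so they have $O(\log|\mathcal D|+l_{\max}+s_{\max})$ bits. The time is thus polynomial even if the chain lengths are unbounded. ∎

### 3.2 LP Rounding Approach

Take a variable $x(a)\geq0$ for each location. For each demand, take its own variables $y(i,j)\geq0$, with $0\le i\le l$ and $1\le j\le s$. Minimize $c\cdot x$ subject to the following constraints for each demand:
$$
\begin{aligned}
&y(0,j)=0,\qquad y(l,s)\ge1,\\
&y(i,j)\le y(i,j-1)&&(i\geq1,\ j\ge2),\\
&y(i,j)\le y(i-1,j)+x(a_{ij})&&(i\geq1,\ j\ge1).
\end{aligned}\tag{3}
$$

This program has polynomial size, and its value is at most OPT. Indeed, let $x$ be the indicator vector of an optimal placement and let $y(i,j)=\mathbb 1[(i,j)\text{ is served}]$. The first two lines of (3) are clear. The last is trivial if $a_{ij}$ is installed, and otherwise it is the second case in the proof of Proposition 1.

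**Algorithm.** Compute an optimal solution $(x,y)$ of (3) and start from $\Pi=\emptyset$. While $m>0$, add to $\Pi$ a random location $a\in U$, drawn with probability $x(a)/X$, where $X=\sum_{b\in U}x(b)$.

*Proof of (iii).* For an $(l,s)$-staircase $g$, put $g_0=g_1$. By (3), $y(i,g_i)\le y(i-1,g_{i-1})+x(a_{i,g_i})$ for every $i\geq1$. Hence
$$1\le y(l,s)\le y(l,g_l)\le\sum_{i=1}^l x(a_{i,g_i}).$$
These $l$ locations are distinct because the path is simple, so $x$ is a fractional hitting set.

Condition on the current $\Pi$, with $m>0$. By (2), $X>0$ and $\mathbb E[\Delta(a)]\ge m/X$. Therefore
$$\mathbb E[c(a)]\le\frac{c\cdot x}{X}\le\mathrm{OPT}\,\frac{\mathbb E[\Delta(a)]}{m}\le\mathrm{OPT}\;\mathbb E\big[\mathcal H(m)-\mathcal H(m-\Delta(a))\big].$$
There are at most $|V||\mathcal F|$ steps, and the bounds telescope as before. ∎

This completes the proof of Theorem 1. The distinctness of the nodes of a path was used only in (iii).

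### 3.3 A Factor Independent of the Path Lengths

The two cases of Proposition 1 also give the following complement, which is not needed for Theorem 1. At the price of a constant factor, it removes the term $\ln l_{\max}$.

**Theorem 2.** *For SFC-PLACEMENT on simple paths, a randomized algorithm finds, in expected polynomial time, a feasible placement of expected cost at most $4\,(s_{\max}+\lceil\ln|\mathcal D|\rceil)\,\mathrm{OPT}$.*

*Proof.* Let $(x,y)$ be optimal for (3), and put $t=2(s_{\max}+\lceil\ln|\mathcal D|\rceil)$. In one trial, put each location $a$ in $\Pi$ independently with probability $\min\{1,t\,x(a)\}$. Fix a demand, and let $q(i,j)$ be the probability that $(i,j)$ is not served. We show by induction on $i+j$ that, for $j\ge1$,
$$q(i,j)\le B(i,j):=2^{j-1}\exp(-t\,y(i,j)/2).$$

This holds for $i=0$. Let $i\ge1$ and $p=\Pr[a_{ij}\in\Pi]$. Conditioning on $a_{ij}\in\Pi$ can only make $(i,j-1)$ more likely to be served. Whether $(i-1,j)$ is served does not depend on $a_{ij}$, since the path is simple. The two cases of Proposition 1 thus give
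$$q(i,j)\le p\,q(i,j-1)+(1-p)\,q(i-1,j).$$
By induction and (3), together with $q(i,0)=0$,
$$q(i,j-1)\le\tfrac12B(i,j),\qquad q(i-1,j)\le\exp(t\,x(a_{ij})/2)\,B(i,j).$$
If $p=1$, the claim follows. Otherwise $t\,x(a_{ij})=p$, and it follows from $\frac p2+(1-p)\exp(p/2)\le1$. This last inequality holds because $1-p\le(1-p/2)^2\le(1-p/2)\exp(-p/2)$.

Since $y(l,s)\ge1$, each demand is unsatisfied with probability at most $2^{s-1}\exp(-t/2)\le1/(2|\mathcal D|)$. A trial is therefore feasible with probability at least $1/2$, and its expected cost is at most $t\,\mathrm{OPT}$. Repeat until a trial is feasible. This takes at most two trials on average, and the placement returned has expected cost at most $2t\,\mathrm{OPT}$. ∎

## 4 Numerical Example

Take one demand with $l=4$ and $s=3$, and let $\Pi=\{(u_3,r_1),(u_2,r_2),(u_4,r_3)\}$. All three functions are on the path, but the first two are in the wrong order. The table gives $N(i,j)$, with the installed locations in brackets. A bracketed entry copies the entry above it. Any other entry with $i\geq1$ adds the entry above it to the entry on its left.

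| | $i=0$ | $i=1$ | $i=2$ | $i=3$ | $i=4$ |
|---|---|---|---|---|---|
| $j=0$ | | 0 | 0 | 0 | 0 |
| $j=1$ | 1 | 1 | 1 | **[0]** | 0 |
| $j=2$ | 1 | 2 | **[1]** | 1 | 1 |
| $j=3$ | 1 | 3 | 4 | 5 | **[1]** |

Exactly one of the 15 proper cuts is unhit, namely $\{(u_1,r_1),(u_2,r_1),(u_3,r_2),(u_4,r_2)\}$. Installing any one of these four locations satisfies the demand.

We ran no simulations. The greedy algorithm above makes the same choices as that of [1], up to ties, and experiments with it are reported there.

## 5 Conclusion

Recurrence (1) both decides whether a demand is satisfied and counts its unhit proper cuts. Together with the double counting (2), it gives the reduction and the two approximation guarantees of [1, 2]. The same case distinction gives, on simple paths, an expected factor $O(\log|\mathcal D|+s_{\max})$. We leave open whether the linear dependence on $s_{\max}$ can be reduced.

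## References

[1] A. Tomassilli, F. Giroire, N. Huin, and S. Pérennes, "Algorithmes d'approximation pour le placement de chaînes de fonctions de services avec des contraintes d'ordre," short version of [2], 2018.

[2] A. Tomassilli, F. Giroire, N. Huin, and S. Pérennes, "Provably efficient algorithms for placement of service function chains with ordering constraints," in *IEEE INFOCOM 2018*.

[3] R. Cohen, L. Lewin-Eytan, J. S. Naor, and D. Raz, "Near optimal placement of virtual network functions," in *IEEE INFOCOM 2015*.

[4] Y. Sang, B. Ji, G. R. Gupta, X. Du, and L. Ye, "Provably efficient algorithms for joint placement and allocation of virtual network functions," in *IEEE INFOCOM 2017*.

[5] V. Chvátal, "A greedy heuristic for the set-covering problem," *Mathematics of Operations Research*, vol. 4, no. 3, pp. 233–235, 1979.

[6] P. Raghavan and C. D. Thompson, "Randomized rounding: a technique for provably good algorithms and algorithmic proofs," *Combinatorica*, vol. 7, no. 4, pp. 365–374, 1987.

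[7] N. E. Young, "Randomized rounding without solving the linear program," in *ACM-SIAM SODA 1995*.

[8] D. Gale, "The game of Hex and the Brouwer fixed-point theorem," *The American Mathematical Monthly*, vol. 86, no. 10, pp. 818–827, 1979.

[9] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," in *ACM STOC 2014*.
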